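\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Act}{\textnormal{\textsc{Act}}}
\newcommand{\Key}{\textnormal{\textsc{Key}}}

\title{A Short Optimality Proof for Angelic A*\\ with Admissible Abstractions and Positive Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vega-Brown and Roy: on a solvable problem over a finite roadmap, angelic A* halts with an optimal primitive plan if its abstraction is admissible and has positive lower bounds.
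The same argument gives the factor $w$ for the weighted search.
Like the original proof, ours needs a finite abstraction in which refinement does not cycle, and we correct three slips in the pseudocode.
The proof compares every bound with the true shortest-path distance.
Pruning then never touches an optimal plan, and one inequality yields both termination and the cost guarantee.
The guarantee claimed for the acyclic variant of the search fails on a three-state example.
We prove it for a modified variant, with lower bounds of zero allowed.
\end{abstract}

\section{Introduction}

Picture a robot that can reach a doorway through either of two rooms.
Crossing the first costs at most $5$, and crossing the second costs at least $7$.
A planner can reject the second room without computing a path through either.
One way to justify this is to note that a better alternative is still under consideration.
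We must then follow that alternative as it is refined, or rejected in its turn.
An easier justification is that the doorway lies within distance $5$ of the start, so no shortest path spends $7$ getting there.
This remains true whatever the planner does next.

Angelic A* \cite{marthi} searches over sets of plans and prunes them by comparisons of this kind.
Vega-Brown and Roy \cite{vbr} introduced \emph{admissible} abstractions, and showed that with such an abstraction and positive lower bounds the search finds a best primitive plan.
This is their theorem~2.\footnote{Numbered items of \cite{vbr} refer to the extended version.}
Their proof uses the first justification: it maintains, for every primitive plan, that some member of the queue contains it or dominates it.
Their theorems~3 and~4, on acyclic and weighted variants, use a second invariant with three clauses, checked in five cases.

In this paper we use the second justification, which lets us follow one optimal plan and ignore all others.
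Our theorem~\ref{thm:main} contains their theorem~2 and its weighted form, on a finite roadmap and under the conventions of section~\ref{sec:admissible}.
The proof relies on no outside result.
We do not prove their theorem~3, or their theorem~4 combined with acyclic successors, because both are false as printed (proposition~\ref{prop:counter}).
Theorem~\ref{thm:acyclic} obtains the intended guarantee after a change to the way cyclic plans are postponed.

\section{Problem Formulation}

As in \cite{vbr}, planning takes place on a roadmap.
This is a finite directed graph with state set $\X$, whose edges are the \emph{primitive operators} and have positive costs.
A \emph{primitive plan} $\pi$ is a nonempty walk, and its cost $\mathcal{C}[\pi]$ is the sum of its edge costs.
A \emph{solution} is a primitive plan from the start $s_0$ to a goal set $S_g$, where $s_0\notin S_g$.
We write $d(y)$ for the shortest-path distance from $s_0$ to $y$, and
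\[
  c^*=\min_{y\in S_g} d(y)
\]
for the optimal cost.
Throughout, the minimum of an empty set is $\infty$.

\section{Angelic Semantics}

An \emph{operator} $\ba$ denotes a set of primitive plans, and an edge denotes only itself.
The valuation $V[\ba](x,y)$ is the least cost of a member of $\ba$ that runs from $x$ to $y$.
A \emph{plan} is a nonempty word $\bp=\ba_1\circ\dots\circ\ba_k$.
It contains the walks that can be cut into consecutive pieces belonging to $\ba_1,\dots,\ba_k$.
It is primitive if all its operators are edges.

Each operator carries a finite set of tuples $(\bs,\bs',l,u)$, where $\bs,\bs'\subseteq\X$ are nonempty and $0\le l\le u\le\infty$.
Among its tuples with $x\in\bs$ and $y\in\bs'$, let $L_\ba(x,y)$ be the least $l$ and $U_\ba(x,y)$ the least $u$.
An edge from $x$ to $y$ of cost $c$ carries just $(\{x\},\{y\},c,c)$.

Plans receive their tuples by \emph{propagation}, beginning with $(\{s_0\},\{s_0\},0,0)$ for the empty word.
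A tuple $(\bs,\bs',l,u)$ of $\bp$ and a tuple $(\bt,\bt',l',u')$ of $\ba$ with $\bs'\cap\bt\ne\varnothing$ give $\bp\circ\ba$ the tuple
\[
  (\bs,\bt',l+l',u+u')\ \text{ if }\bs'\subseteq\bt,
  \qquad
  (\bs,\bt',l+l',\infty)\ \text{ otherwise.}
\]
This is equation~(14) of \cite{vbr}, with the misplaced $u$ and $\infty$ in its second case put right.
We define $L_\bp(y)$ and $U_\bp(y)$ from these tuples as above, with $x=s_0$, and set
\[
  L(\bp)=\min_{y\in S_g}L_\bp(y),\qquad U(\bp)=\min_{y\in S_g}U_\bp(y).
\]
Since $l\le u$ in every tuple, $L_\bp\le U_\bp$.
For a word of edges, $L$ and $U$ both equal its cost if it is a solution, and are infinite otherwise.

\section{Admissible Abstractions}
\label{sec:admissible}

An \emph{abstraction} has finitely many operators, each with its tuples.
They include the edges and a nonprimitive operator $\Act$ that contains every solution.
Each nonprimitive operator has a finite list of plans, called its \emph{refinements}.
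To form the \emph{children} of a plan, we select one occurrence of a nonprimitive operator, by any rule, and replace it by each of its refinements.
A primitive plan has no children.

\begin{definition}[\cite{vbr}, definition~1]
\label{def:admissible}
An abstraction is admissible if
\begin{enumerate}
  \item[(i)] every member of a nonprimitive operator lies in one of that operator's refinements, and
  \item[(ii)] $L_\ba(x,y)\le V[\ba](x,y)\le U_\ba(x,y)$ for all operators $\ba$ and states $x,y$.
\end{enumerate}
\end{definition}

We also take it as part of the meaning of an abstraction that \emph{refinement does not cycle}: no plan is its own descendant.
This holds if children are proper subsets of their parents.
It also holds if the refinements consisting of a single operator form no cycle, as in the graph and navigation abstractions of \cite{vbr}.
The original proof relies on this convention when it asserts that no plan enters the queue twice.
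It cannot be omitted: if $\Act$ is its own only refinement, then $\Act$ satisfies condition~(i), yet no primitive plan is ever produced.

\section{Algorithms}

We treat the exact and weighted searches together (section~\ref{sec:angelic}), and then turn to lower bounds of zero (section~\ref{sec:acyclic}).

\subsection{Exact and Approximate Angelic A*}
\label{sec:angelic}

Call a plan $\bq$ \emph{dominated} if one of the following holds.
\begin{enumerate}
  \item[(D1)] It has a nonempty prefix $\br$ such that, for every state $y$ with $L_\br(y)<\infty$, some plan $\br'$ has $U_{\br'}(y)<L_\br(y)$.
  \item[(D2)] Some plan $\bq'$ has $U(\bq')<L(\bq)$.
\end{enumerate}
Our analysis allows any dominated plans to be deleted, however the witnesses $\br'$ and $\bq'$ are found.
In \cite{vbr}, the witnesses for (D1) come from a table of earlier prefixes that were followed by the same operators as $\br$.
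The witness for (D2) is the \emph{incumbent} $\bp^*$, the plan with the best upper bound so far.

Algorithm~\ref{alg:angelic} states the search.
We write $\bar c$ for the cost of the incumbent if it is primitive, and put $\bar c=\infty$ otherwise.

\begin{algorithm}
\caption{Angelic A* with weight $w\ge1$}\label{alg:angelic}
\begin{algorithmic}[1]
  \Function{Search}{$w$}
    \State $Q\gets\{\Act\}$;\quad $\bp^*\gets\mathrm{none}$, with $U(\mathrm{none})=\infty$
    \While{$Q\ne\varnothing$}
      \State $\bp\gets$ a member of $Q$ with least $\Key$
      \If{$\bar c<L(\bp)$} \Return $\bp^*$ \label{line:test}
      \EndIf
      \State \Call{Expand}{$\bp$}
    \EndWhile
    \State \Return $\bp^*$
  \EndFunction
  \Procedure{Expand}{$\bp$}
    \State $S\gets$ the children $\bq$ of $\bp$ with $L(\bq)<\infty$
    \State optionally delete dominated plans from $S$
    \For{$\bq\in S$}
      \If{$U(\bq)<U(\bp^*)$, or $\bq$ is primitive and $U(\bq)=U(\bp^*)$}
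        \State $\bp^*\gets\bq$
      \EndIf
    \EndFor
    \State $Q\gets(Q\setminus\{\bp\})\cup S$
    \State optionally delete dominated plans from $Q$
  \EndProcedure
\end{algorithmic}
\end{algorithm}

This covers algorithms~1 and~4 of \cite{vbr}, with comparisons against the incumbent evaluated at the goal and with three slips corrected.
First, the printed code reports failure on an empty queue even when it holds a solution.
Second, it never replaces the incumbent on a tie, so an abstract plan with an exact upper bound can shut out every primitive plan.
Third, line~17 of their algorithm~1 tests the parent where the text describes a test of the child.

The priority is that of \cite{vbr}.
For a plan $\bp$ with $k$ operators, let $l_i$ and $u_i$ be the least values of $L_\br$ and $U_\br$ for its prefix $\br$ of length $i$.
We take these minima over all states when $i<k$, and over goal states when $i=k$.
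Then $\Key(\bp)=K_k$, where $K_0=l_0=0$ and
\begin{equation}
  \label{eq:key}
  K_i=\min\{K_{i-1}+w(l_i-l_{i-1}),\ u_i\}.
\end{equation}
We will use only the fact that $L\le\Key\le wL$.
In particular, for $w=1$ the queue is ordered by $L$.

\begin{theorem}
\label{thm:main}
Suppose that the abstraction is admissible, that every operator tuple has $l>0$, and that a solution exists.
Then algorithm~\ref{alg:angelic} halts and returns a solution of cost at most $wc^*$.
For $w=1$ this solution is optimal.
\end{theorem}
\begin{proof}
See appendix~\ref{sec:proofs}.
\end{proof}

\begin{corollary}
Suppose the optimal costs $c_n^*$ of a sequence of random roadmaps converge in probability to $c_\infty\in(0,\infty)$, and each roadmap has an admissible abstraction with positive lower bounds.
For each $\epsilon>0$, the probability that algorithm~\ref{alg:angelic} returns a solution of cost below $(1+\epsilon)wc_\infty$ tends to $1$.
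\end{corollary}
\begin{proof}
It does so whenever $c_n^*<(1+\epsilon)c_\infty$.
\end{proof}

\subsection{Acyclic Angelic A*}
\label{sec:acyclic}

When lower bounds can vanish, a plan can grow indefinitely without appearing more expensive.
Vega-Brown and Roy therefore call a plan $\bq$ \emph{cyclic} if some proper prefix $\br$ has $L_\br\le L_\bq$ at every state.
Their acyclic search withholds cyclic children from the queue, and reconsiders them only when a descendant of the parent is expanded.
There may be no such descendant.

\begin{proposition}
\label{prop:counter}
There is a solvable problem with three states, and an admissible abstraction with positive lower bounds, on which the acyclic search of \cite{vbr} finds no solution for any weight $w$.
\end{proposition}
\begin{proof}
Take $\X=\{s_0,x,g\}$ and $S_g=\{g\}$, with edges $e\colon s_0\to x$ and $f\colon x\to g$ of cost $1$.
Let $\bb=\{e,f\}$ have the refinements $e$ and $f$.
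Let $\Act=\{e,f,e\circ f\}$ have the refinements $e$, $f$ and $\bb\circ f$.
Give $\bb$ and $\Act$ the single tuple $(\X,\X,1,\infty)$.
This abstraction is admissible, and every refinement is a proper subset of its operator.

The search begins by expanding $\Act$.
The children $e$ and $f$ have $L=\infty$ and are dropped.
The function $L_\bb$ equals $1$ everywhere, while $L_{\bb\circ f}$ equals $2$ at $g$ and $\infty$ elsewhere.
So $\bb\circ f$ is cyclic and is withheld.
The queue is now empty, and the solution $e\circ f$ has not been generated.
\end{proof}

The step that fails in \cite{vbr} is the assertion, in the proof of their theorem~3, that some refinement of the expanded plan reaches the queue.
A remedy is to keep cyclic plans in the queue and serve them last.
Call $\bp\in Q$ \emph{eligible} if $wL(\bp)<\bar c$ and $\bp$ has fewer than $|\X|$ operators.
Algorithm~\ref{alg:acyclic} expands a cyclic plan only when no acyclic plan is eligible.

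\begin{algorithm}
\caption{Angelic A* with cyclic plans served last}\label{alg:acyclic}
\begin{algorithmic}[1]
  \State $Q\gets\{\Act\}$;\quad $\bp^*\gets\mathrm{none}$
  \While{$Q$ has an eligible plan}
    \State choose an eligible $\bp$, preferring first acyclic plans and then a smaller $\Key$
    \State \Call{Expand}{$\bp$}
  \EndWhile
  \State \Return $\bp^*$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:acyclic}
Suppose that the abstraction is admissible, with lower bounds of zero allowed, and let $w\ge1$.
Then algorithm~\ref{alg:acyclic} halts.
If a solution exists, it returns one of cost at most $wc^*$.
\end{theorem}
\begin{proof}
See appendix~\ref{sec:proofs}.
\end{proof}

\section{Related Work}

The notion of admissibility, the priority~\eqref{eq:key}, the postponement of cyclic plans and the statement of theorem~\ref{thm:main} are due to Vega-Brown and Roy \cite{vbr}.
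The underlying algorithm is due to Marthi, Russell and Wolfe \cite{marthi}, who prove it optimal among the plans that the hierarchy can generate.
For that guarantee, a cheaper route justifies pruning only if the hierarchy can complete it, so their prefix test compares plans with the same remaining operators.
The case $w=1$ could be approached by combining their analysis with a proof that an admissible hierarchy generates every solution.
Comparing bounds with $d$ makes both steps unnecessary.
A witness need not share a suffix with the pruned plan, remain in the queue, or even descend from $\Act$.

The tools we use are classical.
Keeping a representative of one optimal path in the queue is the argument of Hart, Nilsson and Raphael \cite{hart}.
Trading a bounded factor in the priority for the same factor in cost comes from weighted and semi-admissible search \cite{pohl,pearl}.
The closest use of our pruning argument that we know is in GCS* \cite{gcs}, a search on graphs of convex sets.
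Its domination test also rests on the fact that an optimal trajectory reaches each of its points optimally, and its authors note that a length limit gives termination on unsolvable problems.
The ways in which cycles in a task hierarchy defeat A* are studied by Yousefi et al.\ \cite{yousefi}.

\section{Conclusions}

In an admissible abstraction, every upper bound is at least the true distance, and every lower bound along an optimal solution is at most that distance.
Strict pruning therefore cannot remove an optimal solution, and the analysis of angelic A* becomes that of ordinary best-first search.
The proof also shows that the separate pruning tables kept for different suffixes may be merged without affecting the guarantee.
We have not measured the effect of that change, or of algorithm~\ref{alg:acyclic}, on running time.

\appendix
\section{Proofs}
\label{sec:proofs}

The abstraction is admissible throughout.
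Proposition~\ref{prop:bounds} unwinds the definitions of the bounds and the priority.
Proposition~\ref{prop:keep} is the whole analysis of pruning.

\begin{proposition}
\label{prop:bounds}
For every plan $\bp$ and state $y$:
\begin{enumerate}
  \item[(a)] $L_\bp(y)\le\mathcal{C}[\pi]$ for every $\pi\in\bp$ that runs from $s_0$ to $y$;
  \item[(b)] $d(y)\le U_\bp(y)$, and hence $c^*\le U(\bp)$;
  \item[(c)] $L(\bp)\le\Key(\bp)\le wL(\bp)$ if $L(\bp)<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Cut $\pi$ into one piece per operator.
By condition~(ii), each piece has a tuple that covers its endpoints and whose $l$ is at most its cost.
Consecutive tuples share a state, so propagation chains them and adds their values of $l$.

(b) Induct on length, starting from the empty word.
A finite upper bound $u+u'$ at $y\in\bt'$ arises from tuples with $\bs'\subseteq\bt$.
For any $z\in\bs'$, condition~(ii) gives $d(y)\le d(z)+V[\ba](z,y)\le u+u'$.

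(c) We have $l_{i-1}\le l_i\le u_i$.
If $l_{i-1}\le K_{i-1}\le wl_{i-1}$, then both terms in~\eqref{eq:key} are at least $l_i$, and the first is at most $wl_i$.
So $l_i\le K_i\le wl_i$ for all $i$, and $l_k=L(\bp)$.
\end{proof}

\begin{proposition}
\label{prop:keep}
Let $\sigma$ be an optimal solution.
After any sequence of expansions, either $\bar c=c^*$, or some $\bq\in Q$ contains $\sigma$ and has $L(\bq)\le c^*$.
\end{proposition}
\begin{proof}
Let $\bq$ be any plan containing $\sigma$, and let $\br$ be a nonempty prefix of $\bq$.
Some initial segment of $\sigma$ lies in $\br$; say it ends at $y$.
This segment costs $d(y)$, since otherwise $\sigma$ could be improved.
By proposition~\ref{prop:bounds}, for all plans $\br'$ and $\bq'$,
\[
  L_\br(y)\le d(y)\le U_{\br'}(y)
  \qquad\text{and}\qquad
  L(\bq)\le c^*\le U(\bq').
\]
The middle terms are finite.
Thus a plan containing $\sigma$ has finite $L$ and is not dominated, so it is never discarded.

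Now $\Act$ contains $\sigma$, and by condition~(i) every nonprimitive plan containing $\sigma$ has a child containing $\sigma$.
Hence $Q$ holds such a plan until $\sigma$ itself is generated.
Since $U(\sigma)=c^*$ is the least possible upper bound, $\sigma$ then becomes the incumbent, and only a primitive plan of the same cost can replace it.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
If the queue empties, then $\bar c=c^*$ by proposition~\ref{prop:keep}.
Otherwise, let $\bp$ be the plan selected in any iteration.
Either $\bar c=c^*$, or the plan $\bq$ of proposition~\ref{prop:keep} gives
$L(\bp)\le\Key(\bp)\le\Key(\bq)\le wL(\bq)\le wc^*$.
In both cases,
\begin{equation}
  \min\{\bar c,\ L(\bp)\}\le wc^*.
\end{equation}
The test on line~\ref{line:test} asks which of these two numbers is smaller.
So the search either returns a solution of cost $\bar c\le wc^*$, or expands a plan with $L(\bp)\le wc^*$.

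Let $\delta>0$ be the least $l$ in any operator tuple.
A plan with $k$ operators has $L\ge k\delta$, so every expanded plan has at most $wc^*/\delta$ operators.
There are finitely many such words, and none repeats along a branch of the search tree because refinement does not cycle.
The tree of expansions thus has bounded depth and finite branching.
It is finite, and the search halts.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:acyclic}]
Expanded plans have fewer than $|\X|$ operators, so the tree of expansions is finite as above.
Suppose that an optimal solution $\sigma$ exists.
When the loop ends, either $\bar c=c^*$, or some $\bq\in Q$ contains $\sigma$ and has $L(\bq)\le c^*$.
In the second case, $\bq$ has fewer than $|\X|$ operators, since $\sigma$ repeats no state and each operator accounts for at least one of its edges.
But $\bq$ is not eligible, so $\bar c\le wL(\bq)\le wc^*$.
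\end{proof}

\end{document}
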